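# A short proof of the functional central limit theorems for the Nelson–Aalen and Kaplan–Meier estimators for dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that joint weak convergence of the two empirical processes of a right censored sample carries over to the Nelson–Aalen and Kaplan–Meier estimators, at any rate and under any dependence. Each limit theorem follows from one algebraic relation and the same lemma on upper and lower Riemann sums. No functional differentiation, product integration theory or almost sure representation is needed, and ties are allowed.

## 1. Introduction

The Nelson–Aalen and Kaplan–Meier estimators are the basic nonparametric tools for censored life times. Both are determined by two empirical functions of the sample, so their limit theory should depend on the data only through these functions. Anevski [2, Theorems 1 and 2] stated this for dependent data: if the two empirical processes converge jointly, then the estimators converge at the same rate, to explicit limits. In this note we give a short and self-contained proof of these theorems.

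The shortest approach that we know of in this generality is the functional delta method of Gill [7] and Gill and Johansen [8], cf. Andersen et al. [1] and van der Vaart [14, Chapter 20]. It is still the one in use, cf. e.g. Lin et al. [10]. One proves that integration is compactly differentiable, by a Helly–Bray argument, and treats the Nelson–Aalen estimator with the chain rule and the delta method theorem. The Kaplan–Meier estimator needs a second differentiability theorem, for the product integral, which rests on the Duhamel equation. The proof in [2] quotes this second theorem and replaces the first by a series expansion. Its remainder estimate has a gap, cf. Section 4.

Our approach differentiates no functional. We write the Nelson–Aalen error exactly as the desired linear expression, except that one integral is taken against the estimated rather than the true cumulative hazard. A comparison of upper and lower sums shows that this makes no difference in the limit. We then observe that *the same comparison also proves the Kaplan–Meier theorem*. The distance from the Kaplan–Meier estimator to the exponential of minus the Nelson–Aalen estimator is bounded by a sum of squared jumps. After normalisation, that sum is the difference of two integrals which the comparison shows to be asymptotically equal.

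Two of the ingredients are classical. Lemma 1 is a stochastic form of the Helly–Bray argument, whose role in this problem is known from [7]. The passage through the exponential goes back to Breslow and Crowley [4], who bounded the error by $O_P(1/n)$ for independent data without ties. That bound is not available here, since dependent data can be heavily tied even when the marginal distribution is continuous. What we add is the observation that Lemma 1 replaces it, and the resulting reduction of both theorems to that lemma.

Section 2 contains the lemma and the main results, and Section 3 illustrates them for mixing and for long range dependent data. Section 4 compares the argument with earlier ones. The proofs are in Appendix A.

## 2. Limit theorems for the two estimators; arbitrary dependence

Let the life times $T_i>0$ have a continuous distribution function $F$, and put $S=1-F$ and $\Lambda=-\log S$. Let the censoring times $\tau_i\in[0,\infty]$ have an arbitrary distribution function $G$, with $\tau_i$ independent of $T_i$. We observe $t_i=\min(T_i,\tau_i)$ and $\delta_i=1_{\{T_i\le\tau_i\}}$. Define

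$$
H_n(t)=\frac1n\sum_{i=1}^n1_{\{t_i\le t\}},\qquad H_n^1(t)=\frac1n\sum_{i=1}^n\delta_i1_{\{t_i\le t\}},
$$

and let $H$ and $H^1$ be their expectations. Throughout we assume that

$$
H(t)<1\quad\text{for all }t\ge0. \tag{1}
$$

We write $\int_0^t$ for an integral over $(0,t]$, and $\Delta f(u)=f(u)-f(u-)$.

Since $dH^1(u)=(1-G(u-))\,dF(u)$ and $1-H(u-)=S(u)(1-G(u-))$, the cumulative hazard and its Nelson–Aalen estimator are

$$
\Lambda(t)=\int_0^t\frac{dH^1(u)}{1-H(u-)},\qquad \Lambda_n(t)=\int_0^t\frac{dH_n^1(u)}{1-H_n(u-)}. \tag{2}
$$

The second integral is a finite sum of jumps $\Delta\Lambda_n(u)\in(0,1]$, since $\Delta H^1_n(u)\le 1-H_n(u-)$. The Kaplan–Meier estimator is

$$
S_n(t)=\prod_{u\le t}\bigl(1-\Delta\Lambda_n(u)\bigr).
$$

Let $\mathbf D=\mathbf D[0,\infty)$ be the space of cadlag functions, with the seminorms $\|x\|_b=\sup_{t\le b}|x(t)|$. It carries the $\sigma$-algebra generated by their closed balls, or equivalently by the coordinate maps, cf. Pollard [11]. By $X_n\overset{\mathcal L}{\to}X$, in $\mathbf D$ or $\mathbf D\times\mathbf D$, we mean that $Ef(X_n)\to Ef(X)$ for all bounded, measurable, uniformly continuous $f$. (Omitting the word "uniformly" does not affect the theorems, cf. Note 3.)

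Directly from the definition, this convergence is preserved by measurable uniformly continuous maps. It is also preserved by adding a term $o_P(1)$, that is, a process tending to zero in probability uniformly on compact intervals.

For a deterministic sequence $0<a_n\to0$, put

$$
w_n=a_n^{-1}(H_n-H),\qquad w_n^1=a_n^{-1}(H_n^1-H^1),\qquad Z_n=a_n^{-1}(\Lambda_n-\Lambda).
$$

The only assumption on the dependence between the observations is that of [2].

**Assumption 1.** *There are processes $w,w^1$ in $\mathbf D$ such that $(w_n,w_n^1)\overset{\mathcal L}{\to}(w,w^1)$ in $\mathbf D\times\mathbf D$.*

The limits are expressed through the linear map

$$
\Phi(x,v)(t)=\int_0^t\frac{dv(u)}{1-H(u-)}+\int_0^t\frac{x(u)}{(1-H(u-))^2}\,dH^1(u).
$$

As usual, the first integral is defined by partial integration. With the nondecreasing function $g=1/(1-H)$,

$$
\int_0^t\frac{dv(u)}{1-H(u-)}=g(t)v(t)-g(0)v(0)-\int_0^tv\,dg. \tag{3}
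$$

This agrees with the Stieltjes integral when $v$ has finite variation, and it is bounded by $2g(b)\|v\|_b$ for $t\le b$. Hence

$$
\|\Phi(x,v)\|_b\le 2g(b)\|v\|_b+g(b)^2\|x\|_b,
$$

so $\Phi:\mathbf D\times\mathbf D\to\mathbf D$ is uniformly continuous. It is measurable, since the integrals against $dg$ and $dH^1$ are limits of Riemann sums evaluated at right endpoints.

The next lemma contains all the approximation that we need.

**Lemma 1.** *Let $x_n\overset{\mathcal L}{\to}x$ in $\mathbf D$. Let $A_n$ be nondecreasing processes in $\mathbf D$ with $A_n=A+o_P(1)$, where $A$ is deterministic, nondecreasing and continuous. Then both*

$$
\int_0^tx_n(u)\,dA_n(u)\qquad\text{and}\qquad\int_0^tx_n(u-)\,dA_n(u)
$$

*are equal to $\int_0^tx_n\,dA+o_P(1)$, uniformly for $t$ in compact intervals.*

No independence between $x_n$ and $A_n$ is assumed. We can now state the main results.

**Theorem 1.** *If (1) and Assumption 1 hold, then $Z_n=\Phi(w_n,w_n^1)+o_P(1)$. Consequently, in $\mathbf D[0,\infty)$,*

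$$
a_n^{-1}(\Lambda_n(t)-\Lambda(t))\overset{\mathcal L}{\to}Z(t):=\int_0^t\frac{dw^1(u)}{1-H(u-)}+\int_0^t\frac{w(u)}{(1-H(u-))^2}\,dH^1(u).
$$

**Theorem 2.** *If (1) and Assumption 1 hold, then $a_n^{-1}(S_n-S)=-SZ_n+o_P(1)$. Consequently, in $\mathbf D[0,\infty)$,*

$$
a_n^{-1}(S_n(t)-S(t))\overset{\mathcal L}{\to}-S(t)Z(t).
$$

**Note 1.** Our hypotheses follow from those of [2]. There the life times have a hazard rate, so $F$ is continuous. Also, $H$ is taken to have a density $H'$ with $H'(1-H)^{-2}$ integrable. The integral of this function over $[0,b]$ is $(1-H(b))^{-1}-1$, so the condition must be read locally, and it then says exactly (1). We need no densities, and the limit $(w,w^1)$ need not be Gaussian, continuous or tight. If we only know that $H(b)<1$ for one $b$, the same proofs give both theorems on $[0,b]$.

**Note 2.** In [2] the limit in Theorem 2 is printed without the minus sign. The two versions agree when $Z$ and $-Z$ have the same law, as for centred Gaussian limits. In general the sign is needed, as an example at the end of Section 3 shows.

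## 3. Applications to weakly dependent and long range dependent data

We verify Assumption 1 in the two situations considered in [2, Section 3]. Nothing in this section is used for Theorems 1 and 2. We put the dependence conditions on the pairs $(t_i,\delta_i)$, and take the normalisations and limits from known results on empirical processes, so the formulas differ from those printed in [2]. Assume that $G$ is continuous and that $\{(t_i,\delta_i)\}_{i\in\mathbf Z}$ is strictly stationary.

**Theorem 3.** *Let $\{(t_i,\delta_i)\}$ be strongly mixing, with coefficients $\alpha(k)=O(k^{-c})$ for some $c>1$. Put $V_i(t)=(1,\delta_i)1_{\{t_i\le t\}}$. Then Theorems 1 and 2 apply with $a_n=n^{-1/2}$, and $(w,w^1)$ is the centred Gaussian process with covariance matrices $\sum_{k\in\mathbf Z}\mathrm{Cov}(V_0(s),V_k(t))$.*

This includes independent pairs. It also includes $\phi$-mixing pairs with $\sum\phi(k)^{1/2}<\infty$, for which $\alpha(k)=O(k^{-2})$.

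For the long range dependent case, let $\{\xi_i\}$ be a stationary standard Gaussian sequence with covariances $k^{-d}l_0(k)$, where $l_0$ is slowly varying. Let $(t_i,\delta_i)$ be a fixed measurable function of $\xi_i$. With $h_k$ the $k$th Hermite polynomial, put

$$
\eta_k(t)=E[1_{\{t_1\le t\}}h_k(\xi_1)],\qquad \eta_k^1(t)=E[\delta_11_{\{t_1\le t\}}h_k(\xi_1)].
$$

Let $r$ be the least $k\ge1$ for which $(\eta_k,\eta_k^1)$ is not identically zero, and let $\sigma_n^2=\mathrm{Var}\bigl(\sum_{i=1}^nh_r(\xi_i)\bigr)$.

**Theorem 4.** *If $0<d<1/r$, then Theorems 1 and 2 apply with $a_n=\sigma_n/n$ and $Z=\Phi(\eta_r,\eta_r^1)\,z_r/r!$. Here $z_r$ is the limit in law of $\sigma_n^{-1}\sum_{i=1}^nh_r(\xi_i)$.*

For an example, take $T_i=|\xi_i|$, $\tau_i=\infty$ and $d<1/2$. Then $r=2$, and (3) gives $SZ=w=\eta_2z_2/2$. The variable $z_2$ has the Rosenblatt distribution, which is not symmetric, cf. Taqqu [13]. Since there is no censoring, $a_n^{-1}(S_n-S)=-w_n$ exactly. The limit is therefore $-SZ$, and its law differs from that of $SZ$.

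## 4. Comments

For Theorem 1, our proof shares the Helly–Bray idea with the delta method proof, but applies it directly to the processes. This removes compact differentiability, the chain rule and the delta method theorem. For Theorem 2 the saving is larger, since the whole differentiability theory of the product integral is replaced by one inequality and a second use of Lemma 1. That theory also covers life times with atoms and matrix valued hazards, which are outside the model of [2] and are not treated here.

Lemma 1 also supplies a step that is missing in [2]. There the cross term

$$
\int_0^t\frac{H_n(u-)-H(u-)}{(1-H(u-))^2}\,dw_n^1(u)
$$

is said to be $O_P(a_n)$, by moving $\sup|H_n-H|$ outside the integral. What then remains is an integral against the total variation of $w_n^1$. As $H_n^1$ is discrete and $H^1$ is continuous, the variation on $[0,b]$ equals $a_n^{-1}(H_n^1(b)+H^1(b))$, so that estimate gives only $O_P(1)$.

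## Appendix A. Proofs

In the first three proofs we fix $b>0$, write $\|\cdot\|=\|\cdot\|_b$, and let $t$ range over $[0,b]$.

**Proof.** (Lemma 1) Divide $(0,b]$ into $k$ intervals of equal length, open on the left and closed on the right. For $f\in\mathbf D$, let $\overline f_k$ and $\underline f_k$ be the step functions that, on each interval, equal the supremum and the infimum of $f$ over its closure. Put

$$
\gamma_k(f)=\int_0^b(\overline f_k-\underline f_k)\,dA.
$$

The functional $\gamma_k$ is Lipschitz, and it is measurable since countably many points suffice in the suprema and infima. The integrand is at most $2\|f\|$ and tends to zero at every continuity point of $f$. Since $f$ has countably many discontinuities and $A$ is continuous, dominated convergence gives $\gamma_k(f)\to0$ as $k\to\infty$.

Let $f^*$ be either $f$ or $f(\cdot-)$. In both cases $f^*\le\overline f_k$, so

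$$
\begin{aligned}
\int_0^tf^*\,dA_n\le\int_0^t\overline f_k\,dA_n
&\le\int_0^t\overline f_k\,dA+2k\|f\|\,\|A_n-A\|\\
&\le\int_0^tf\,dA+\gamma_k(f)+2k\|f\|\,\|A_n-A\|.
\end{aligned}
$$

The middle inequality holds because $\overline f_k$ has $k$ steps, and each increment of $A_n-A$ is at most $2\|A_n-A\|$ in absolute value. Taking $f=x_n$ and $f=-x_n$, we get

$$
R_n:=\sup_{t\le b}\Bigl|\int_0^tx_n^*\,dA_n-\int_0^tx_n\,dA\Bigr|\le\gamma_k(x_n)+2k\|x_n\|\,\|A_n-A\|.
$$

For fixed $k$ the right hand side converges in law to $\gamma_k(x)$, since $\|x_n\|=O_P(1)$. Hence, for every $\epsilon>0$,

$$
\limsup_{n\to\infty}P(R_n\ge\epsilon)\le P(\gamma_k(x)\ge\epsilon),
$$

and this tends to zero as $k\to\infty$. ∎

**Proof.** (Theorem 1) We have $1-H(u-)=1-H_n(u-)+a_nw_n(u-)$. So (2) gives

$$
(1-H(u-))\,d\Lambda_n=dH_n^1+a_nw_n(u-)\,d\Lambda_n,\qquad (1-H(u-))\,d\Lambda=dH^1.
$$

Subtract, divide by $a_n(1-H(u-))$ and integrate, to obtain the exact identity

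$$
Z_n(t)=\int_0^t\frac{dw_n^1(u)}{1-H(u-)}+\int_0^t\frac{w_n(u-)}{1-H(u-)}\,d\Lambda_n(u). \tag{4}
$$

By Assumption 1, $\|w_n\|$ and $\|w_n^1\|$ are $O_P(1)$. In particular $H_n(b)\to H(b)<1$ in probability. As $\Lambda_n(b)\le1/(1-H_n(b))$, it follows that $\Lambda_n(b)=O_P(1)$. Thus (3) and (4) give

$$
\|Z_n\|\le g(b)\bigl(2\|w_n^1\|+\Lambda_n(b)\|w_n\|\bigr)=O_P(1),
$$

and so $\Lambda_n=\Lambda+a_nZ_n=\Lambda+o_P(1)$.

We can therefore apply Lemma 1 with $x_n=gw_n$ and $A_n=\Lambda_n$. It shows that the last integral in (4) is, up to $o_P(1)$,

$$
\int_0^t\frac{w_n(u)}{1-H(u)}\,d\Lambda(u)=\int_0^t\frac{w_n(u)}{(1-H(u-))^2}\,dH^1(u).
$$

The equality holds by (2), since the jumps of $H$ form a $d\Lambda$-null set. Hence $Z_n=\Phi(w_n,w_n^1)+o_P(1)$, which converges in law to $\Phi(w,w^1)=Z$. ∎

**Proof.** (Theorem 2) For numbers in $[0,1]$ we have $|\prod p_j-\prod q_j|\le\sum|p_j-q_j|$ and $|1-p-e^{-p}|\le p^2/2$. Since $\Lambda$ is continuous, $\Delta\Lambda_n=a_n\Delta Z_n$. Therefore

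$$
\begin{aligned}
\frac2{a_n}\,\|S_n-e^{-\Lambda_n}\|&\le\frac1{a_n}\sum_{u\le b}(\Delta\Lambda_n(u))^2\\
&=\int_0^bZ_n(u)\,d\Lambda_n(u)-\int_0^bZ_n(u-)\,d\Lambda_n(u).
\end{aligned}
$$

By Theorem 1, Lemma 1 applies with $x_n=Z_n$ and $A_n=\Lambda_n$. Both integrals equal $\int_0^bZ_n\,d\Lambda+o_P(1)$, so their difference is $o_P(1)$.

Finally, $S=e^{-\Lambda}$ and $\Lambda,\Lambda_n\ge0$, so Taylor's formula gives

$$
\|a_n^{-1}(e^{-\Lambda_n}-S)+SZ_n\|\le\tfrac12a_n\|Z_n\|^2=o_P(1).
$$

Thus $a_n^{-1}(S_n-S)=-SZ_n+o_P(1)$, which converges in law to $-SZ$. ∎

**Proof.** (Theorems 3 and 4) We code each pair as one real variable, a device used in another form by Einmahl and Koning [6]. Let $X_i=(2\delta_i-1)t_i$. Its distribution function $K$ is continuous. With $K_n$ the empirical distribution function and $e_n=a_n^{-1}(K_n-K)$, we have

$$
w_n(t)=e_n(t)-e_n((-t)-),\qquad w_n^1(t)=e_n(t)-e_n(0).
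$$

So $(w_n,w_n^1)$ is a measurable, linear and supnorm Lipschitz image of $e_n$. Assumption 1 therefore holds as soon as $e_n$ converges in law for the supnorm.

For Theorem 3 we use Rio [12, Theorem 7.2]. It applies to a strictly stationary real sequence with a continuous distribution function and $\alpha(k)=O(k^{-c})$, $c>1$. It states that $n^{1/2}(K_n-K)$ converges in law for the supnorm to the centred Gaussian process with covariance $\sum_{k\in\mathbf Z}\mathrm{Cov}(1_{\{X_0\le s\}},1_{\{X_k\le t\}})$. The image of this process is the stated $(w,w^1)$.

For Theorem 4, put $J_k(s)=E[1_{\{X_1\le s\}}h_k(\xi_1)]$. The image of $J_k$ is $(\eta_k,\eta_k^1)$. This pair determines $J_k$, so $r$ is also the least $k\ge1$ with $J_k\not\equiv0$. Dehling and Taqqu [5, Theorem 1.1] show that then, for $0<d<1/r$, the process $n\sigma_n^{-1}(K_n-K)$ converges in law for the supnorm to $J_rz_r/r!$. Here $\sigma_n^2$ is of order $n^{2-rd}l_0(n)^r$, so $a_n\to0$. Thus Assumption 1 holds with $(w,w^1)=(\eta_r,\eta_r^1)z_r/r!$. ∎

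**Note 3.** This note concerns only the definition of convergence in law. Pollard [11] tests against all bounded, measurable, continuous functions. Assumption 1 in that sense implies ours, so it remains to see that convergence in $\mathbf D$ in our sense implies his. For limits concentrated on a separable set this is standard [11, Chapter IV]. For completeness we check it for an arbitrary limit $X$.

Metrise $\mathbf D$ by $\rho(x,z)=\sup_te^{-t}\min(1,|x(t)-z(t)|)$. Our $\sigma$-algebra is the Borel $\sigma$-algebra of the Skorokhod topology, which is Polish [3, Section 16]. In that topology $\rho$ is jointly lower semicontinuous, since Skorokhod convergence implies pointwise convergence off a countable set.

Let $U$ be measurable and $\rho$-open. The sets $U_k=\{x:\rho(x,U^c)\ge1/k\}$ increase to $U$. Their complements are projections of Borel sets, so they are universally measurable [9, Theorem 21.10]. Given $\epsilon>0$, some $U_k$ therefore contains a Skorokhod compact set $C$ with $P(X\in C)>P(X\in U)-\epsilon$.

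The function $f=(1-k\rho(\cdot,C))^+$ is $\rho$-Lipschitz. It is Skorokhod upper semicontinuous, hence measurable, and $1_C\le f\le1_U$. So $X_n\overset{\mathcal L}{\to}X$ implies $\liminf P(X_n\in U)\ge P(X\in U)$. For bounded, measurable, continuous $h$, apply this to the sets $\{\pm h>c\}$ and integrate over $c$, using Fatou's lemma. This gives $Eh(X_n)\to Eh(X)$.
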